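# Unequal Incomes, Perturbations and Competitive Equilibrium in Two-Agent Fair Division of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to divide indivisible goods is to give the agents incomes and look for a competitive equilibrium. Such an equilibrium may not exist, and the usual remedy is to perturb the incomes. This paper determines how well this works for two agents with positive additive utilities. We first show that *any* two unequal incomes can be assigned to the agents, one way or the other, so that an equilibrium exists. When the assignment is imposed, an equilibrium exists for at least two thirds of the splits $(b,1-b)$ of the total income, in every instance. We then draw the split uniformly within distance $\varepsilon$ of a given $b\neq 1/2$, in instances where at least half of each agent's value lies in objects worth at most a fraction $\delta$ of the total. As $\varepsilon$ and $\delta/\varepsilon$ tend to zero, the worst-case probability that no equilibrium exists tends to exactly $\min(b,1-b)$. The instances attaining this bound contain one large object. Finally, we show that the proportion of splits without an equilibrium need not vanish even when all the objects are arbitrarily small.

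## 1. Introduction

This paper is about dividing indivisible objects between two agents whose claims may differ, such as heirs, business partners or coalition parties. A classical solution gives each agent an income in artificial money that reflects her claim. One then looks for prices at which the agents' favorite affordable bundles partition the objects, that is, for a *competitive equilibrium*.

With equal incomes, this notion is at the top of the scale of fairness of Bouveret and Lemaître (2016). Beynier et al. (2018) relate that scale to a scale of efficiency built from picking sequences and deals. They prove that every equilibrium allocation from equal incomes is sequenceable, and they measure experimentally how often each level is reached. The top level can be empty: one object and two equal incomes are enough.

Budish (2011) proposed to perturb the incomes, and obtained equilibria that clear the market approximately. Babaioff, Nisan and Talgam-Cohen (2021) asked whether perturbation gives *exact* equilibria. For two additive agents, they proved that it does when the incomes are almost equal (how close depends on the instance), and when the agents have identical preferences. Their companion paper (2019) gives a non-additive counterexample, and describes the removal of these conditions as the central open question of this line of work. Segal-Halevi (2020) uses picking sequences with prices to obtain equilibria for few objects, and gives a counterexample with four agents. Barman and Krishnamurthy (2019) show that a fractional equilibrium can be rounded if each income may change by the price of one object. This produces one suitable income vector near the intended one, but does not say how many there are.

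We study the whole set of incomes for which two additive agents have no equilibrium. This set can contain an interval (Example 1), so the question is how large it can be. Our contributions are the following, all for positive additive utilities.

- Any two unequal incomes admit an equilibrium under at least one of their two assignments to the agents (Section 3). No genericity or closeness assumption is needed.
- In every instance, at least two thirds of the income splits admit an equilibrium (Section 4).
- Suppose that at least half of the value lies in objects much smaller than the perturbation. Then a small uniform perturbation of a split $b\ne 1/2$ fails with worst-case probability tending to $\min(b,1-b)$ (Sections 4 and 5).
- The proportion of failing splits can stay above a positive constant when all the objects become arbitrarily small (Section 6).

In our lower bounds the agents rank the objects in the same order and disagree on the weight of only one. Every allocation is then sequenceable (Beynier et al., 2018), so picking sequences cannot detect these failures.

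## 2. Model and Definitions

**Definition 1.** An *instance* $I$ consists of a set $\mathcal O$ of $m$ objects and a weight $w(i,o)>0$ for each agent $i\in\{1,2\}$ and each object $o$. The utility of agent $i$ for a bundle $X$ is $u_i(X)=\sum_{o\in X}w(i,o)$. Her *normalized* utility is $v_i(X)=u_i(X)/u_i(\mathcal O)$.

Ties between bundles are allowed. We identify an allocation with the share $Y$ of agent 1, agent 2 receiving $\mathcal O\setminus Y$. Thus $Y$ is *Pareto-optimal* if no $X$ satisfies $u_1(X)\ge u_1(Y)$ and $u_2(X)\le u_2(Y)$ with one inequality strict.

**Definition 2.** Given positive incomes, a *competitive equilibrium* is an allocation together with nonnegative prices $p$ such that each agent can afford her share and cannot afford any bundle that she strictly prefers. The price of $X$ is $p(X)=\sum_{o\in X}p(o)$.

Existence depends only on the ratio of the incomes. The *split* $b\in(0,1)$ gives income $b$ to agent 1 and $1-b$ to agent 2.

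**Definition 3.** The *failure set* $F(I)$ is the set of splits for which $I$ has no competitive equilibrium.

For a fixed allocation, the equilibrium conditions are linear inequalities in $(p,b)$. Hence $F(I)$ is a finite union of intervals, and we write $|F(I)|$ for its total length. Exchanging the agents replaces $b$ by $1-b$.

We will use a standard normalization (Babaioff et al., 2021, Claim 2.2).

**Proposition 1.** *Let $1/(m+1)\le b\le 1/2$, and let $Y$ be an equilibrium allocation for the split $b$. The prices can be chosen so that $p(\mathcal O)=1$, $p(Y)=b$, and for every bundle $X$:*

- *(P1) if $u_1(X)>u_1(Y)$, then $p(X)>b$;*
- *(P2) if $u_2(X)<u_2(Y)$, then $p(X)<b$.*

*Proof.* If $Y=\emptyset$, every object costs more than $b$, so agent 2 pays more than $mb\ge 1-b$. If $Y=\mathcal O$, every object costs more than $1-b\ge b$. Both are impossible, so both shares are nonempty. Raise one price in each share until its owner spends her whole income. This preserves the equilibrium. Then (P1) is the optimality of agent 1's share, and (P2) is the optimality of agent 2's share, applied to $\mathcal O\setminus X$. ∎

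The next example shows that generic incomes are not enough. It also contains the argument behind our lower bounds.

**Example 1.** Consider the following weights, where row $i$ belongs to agent $i$ and the first object is called $z$:

$$\begin{pmatrix}25&6&6&6&8&8&10&10\\ 19&6&6&6&8&8&10&10\end{pmatrix}.$$

We claim that $[13/40,\,1/3]\subseteq F(I)$. Take an equilibrium $Y$ for such a split, normalized as in Proposition 1. Bundles without $z$ have even weight, so one of two cases holds.

*Case 1: $Y=\{z\}$ or $u_1(Y)<25$.* Then $p(z)\ge b$, and every bundle of weight 26 without $z$ costs more than $b$. Let $p_6,p_8,p_{10}$ be the average prices of the objects of weights $6,8,10$. Averaging gives
$$p_6+2p_{10}>b,\qquad 2p_8+p_{10}>b,\qquad 3p_6+p_8>b.$$
Adding these with coefficients $9,8,10$ yields $27b<13(3p_6+2p_8+2p_{10})\le 13(1-b)$. So $b<13/40$.

*Case 2: $Y$ consists of $z$ and one object of weight 6, or $u_2(Y)>25$.* Then $z$ together with some object of weight 6 costs at most $b$. The other objects form two bundles of weight 24, each costing less than $b$ by (P2). So $1<3b$.

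Both cases contradict the choice of $b$. Fractional packings of bundles, as in Case 1, also underlie the dual definition of the AnyPrice share (Babaioff, Ezra and Feige, 2021).

## 3. Assigning the incomes

We start with a result of Babaioff et al. (2021), whose proof we recall because we allow ties. The idea of building prices from the agents' utilities is theirs, and we use it in this section and the next.

**Proposition 2** (Babaioff et al., 2021). *If some bundle $X$ satisfies $v_2(X)\le b\le v_1(X)$, then $b\notin F(I)$.*

*Proof.* Passing to a dominating allocation, we may assume that $X$ is Pareto-optimal. Choose a convex combination $p$ of $v_1$ and $v_2$ with $p(X)=b$. If $v_1(X')>v_1(X)$, Pareto-optimality gives $v_2(X')>v_2(X)$, hence $p(X')>b$. Likewise, $v_2(X')<v_2(X)$ implies $p(X')<b$, that is, $p(\mathcal O\setminus X')>1-b$. ∎

In Example 1, the incomes $1/3$ and $2/3$ fail when agent 2 is the richer one. They succeed when agent 1 is: Proposition 2 applies to the complement of a bundle with weights $8,8,10$. This is a general fact.

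**Theorem 1.** *In every instance, any two unequal incomes can be assigned to the two agents so that a competitive equilibrium exists. Equivalently, for $b\ne1/2$, the splits $b$ and $1-b$ are never both in $F(I)$.*

*Proof.* Let the incomes be $b>1/2$ and $1-b$, and put $r=b/(1-b)>1$. If some bundle satisfies $v_2(X)\le b\le v_1(X)$, Proposition 2 gives an equilibrium in which agent 1 has income $b$. If some bundle satisfies $v_1(X)\le b\le v_2(X)$, the same holds for agent 2.

We may therefore assume that each bundle is either *low* (worth less than $b$ to both agents) or *high* (worth more than $b$ to both). Let $\ell$ be the largest value of $v_1$ on a low bundle, and $h$ its smallest value on a high bundle. Then $\ell<b<h$. Put $s=r(1-\ell)$, and note that $s>\ell$ and $s>1-\ell$.

*Case 1: $s\le h$.* Here $\ell>0$, since otherwise $s=r>1\ge h$. Among the low bundles with $v_1=\ell$, let $S$ minimize $v_2$. Give $S$ and the income $s$ to agent 1. Give the other objects and the income $1-\ell$ to agent 2. The ratio of the incomes is $r$.

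Price the objects outside $S$ by $v_1$, and those in $S$ by $(s/\ell)v_1$. Each agent spends exactly her income, and $p\ge v_1$.

- If agent 1 prefers $X$ to $S$, then $X$ is high. So $v_1(X)\ge h\ge s>1-\ell=v_1(\mathcal O\setminus S)$. Hence $X$ meets $S$, and $p(X)>v_1(X)\ge s$.
- If agent 2 prefers $\mathcal O\setminus X$ to her share, then $v_2(X)<v_2(S)$, so $X$ is low. The choice of $S$ gives $v_1(X)<\ell$. Hence $p(\mathcal O\setminus X)\ge v_1(\mathcal O\setminus X)>1-\ell$.

*Case 2: $s>h$.* Among the high bundles with $v_1=h$, let $S$ maximize $v_2$. Give $S$ and the income $h$ to agent 2. Give the other objects and the income $h/r$ to agent 1. Take $p=v_1$. Agent 2 can afford her share, and so can agent 1, because $h>b$ implies $1-h<h/r$.

- If agent 2 prefers $X$ to $S$, then $X$ is high, and the choice of $S$ gives $p(X)>h$.
- If agent 1 prefers $\mathcal O\setminus X$ to her share, then $v_1(X)<h$, so $X$ is low. Hence $p(\mathcal O\setminus X)\ge1-\ell=s/r>h/r$. ∎

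The theorem cannot be extended to equal incomes, and Example 1 shows that the richer agent cannot be prescribed.

**Corollary 1.**

1. *Two agents with identical utilities have an equilibrium for all unequal incomes. The same holds whenever a permutation of the objects exchanges their utilities.*
2. *In every instance, a random split that is symmetric about $1/2$, and is almost surely different from $1/2$, admits an equilibrium with probability at least $1/2$.*

*Proof.* In the first case $F(I)$ is invariant under $b\mapsto 1-b$, so Theorem 1 gives $F(I)\subseteq\{1/2\}$. In the second, the events $b\in F(I)$ and $1-b\in F(I)$ have the same probability and are almost surely disjoint. ∎

For identical utilities, Babaioff et al. (2021) prove existence for generic incomes. The corollary shows that equality is the only possible exception.

## 4. Prevalence of equilibria

From now on, the assignment of the incomes is imposed. List the distinct pairs $(v_1(Y),v_2(Y))$ of the Pareto-optimal allocations as
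$$(0,0)=(x_0,y_0),\ (x_1,y_1),\ \dots,\ (x_e,y_e)=(1,1),$$
where both coordinates increase strictly. Let $S_j$ realize the $j$-th pair, and put $\Delta_j=y_{j+1}-y_j$. Every allocation is weakly dominated by some $S_i$, so for $j<e$,
$$v_1(X)>x_j\ \Longrightarrow\ v_2(X)\ge y_{j+1}.\tag{1}$$

We call the intervals $[y_j,y_{j+1})$ *cells*. Failures can only occur near the right end of a cell.

**Proposition 3.** *If $b\in F(I)$ lies in the cell $[y_j,y_{j+1})$, then $b\ge y_{j+1}/(1+\Delta_j)$.*

*Proof.* Suppose that $y_j\le b<y_{j+1}/(1+\Delta_j)$. Take the allocation $S_j$ and the prices $p=\lambda v_2$, where $\lambda=(1-b)/(1-y_j)$. Agent 2 spends exactly $1-b$, and every bundle that she prefers costs more. Agent 1 pays $\lambda y_j\le b$. By (1), every bundle that she prefers costs at least $\lambda y_{j+1}>b$. So $b\notin F(I)$. ∎

**Theorem 2.** *Every instance satisfies $|F(I)|\le1/3$.*

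*Proof.* Consider a cell with left end $y=y_j<1/2$, and let $t=\min(y_{j+1},1/2)$. The function $t\mapsto t/(1+t-y)$ is increasing, so Proposition 3 gives
$$|F(I)\cap[y,t)|\le t-\frac{t}{1+t-y}=\frac{t(t-y)}{1+t-y}.$$
Let $G(s)=s^2/(1+s)$. Then
$$G(t)-G(y)=(t-y)\Big(1-\frac1{(1+y)(1+t)}\Big)\ge\frac{t(t-y)}{1+t-y},$$
because the inequality reduces to $y^2(1+t)\le y$. Summing over these cells gives $|F(I)\cap(0,1/2)|\le G(1/2)=1/6$. Exchanging the agents gives the same bound on $(1/2,1)$. ∎

An arbitrator usually has an intended split, and only wants to move it a little. Example 1 shows that this can fail with certainty when the objects are large compared with the perturbation. We therefore require a supply of small objects.

**Definition 4.** An instance is *$\delta$-fine* if, for each agent $i$, the objects $o$ with $v_i(o)>\delta$ have total $v_i$-value at most $1/2$. The *worst-case failure probability* is
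$$\Phi(b,\varepsilon,\delta)=\sup_{I\ \delta\text{-fine}}\frac{|F(I)\cap[b-\varepsilon,b+\varepsilon]|}{2\varepsilon}.$$

**Theorem 3.** *Let $b\in(0,1)$ with $b\ne1/2$, and let $b^*=\min(b,1-b)$. There are constants $C,\varepsilon_0>0$, depending only on $b$, such that for all $0<\varepsilon\le\varepsilon_0$ and all $\delta>0$,*
$$b^*-C\varepsilon\ \le\ \Phi(b,\varepsilon,\delta)\ \le\ b^*+\varepsilon+\frac{\delta}{2\varepsilon}.$$
*In particular, $\Phi(b,\varepsilon,\delta)\to b^*$ as $\varepsilon\to0$ and $\delta/\varepsilon\to0$.*

Thus the worst-case risk is the poorer agent's share of the total income. We prove the upper bound here and the lower bound in the next section. By symmetry, we assume $b<1/2$.

*Proof of the upper bound.* Take $\varepsilon_0<\min(b,1/2-b)$, and let $J=[b-\varepsilon,b+\varepsilon]$. If the $j$-th cell meets $J$, then $v_2(\mathcal O\setminus S_j)=1-y_j>1/2$. So some object $o\notin S_j$ has $v_2(o)\le\delta$. Applying (1) to $S_j\cup\{o\}$ gives $\Delta_j\le\delta$. The cells meeting $J$ therefore have total length at most $2\varepsilon+2\delta$.

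By Proposition 3, a split $s\in F(I)\cap J$ in the $j$-th cell satisfies $y_{j+1}-s\le s\Delta_j\le(b+\varepsilon)\Delta_j$. Hence
$$|F(I)\cap J|\le(b+\varepsilon)(2\varepsilon+2\delta)\le2\varepsilon(b+\varepsilon)+\delta.\qquad∎$$

## 5. Tightness

To match the upper bound, we need almost every cell near $b$ to fail on almost the whole part that Proposition 3 allows. We use objects of weights $a$ and $a+1$. Sums of few such objects are separated by wide gaps, and these gaps will form the cells. Sums of many take all integer values, which will constrain the prices.

When both agents give the same weight to a bundle $X$, we write it $w(X)$.

**Proposition 4.** *Let $a$ be a positive integer, and let $Q$ consist of $n_1$ objects of weight $a$ and $n_2$ objects of weight $a+1$. Let $t$ be an integer and $\mu=t/w(Q)$. Suppose that*
$$\min(\mu,1-\mu)\cdot\min(n_1,n_2)\ge a+1.$$
*Then, for any prices $p$, there are subsets $T,U\subseteq Q$ of weight exactly $t$ with $p(T)\le\mu\,p(Q)\le p(U)$.*

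*Proof.* The integer points on the line $ia+j(a+1)=t$ are spaced by the vector $(a+1,-a)$. The point $(\mu n_1,\mu n_2)$ is on this line, so it is a convex combination of two consecutive integer points. By hypothesis, both lie in $[0,n_1]\times[0,n_2]$.

Draw one of them, $(i,j)$, according to this combination. Then draw $i$ objects of weight $a$ and $j$ objects of weight $a+1$ uniformly. The resulting set has weight $t$ and contains each object with probability $\mu$. Its expected price is $\mu\,p(Q)$. ∎

**Definition 5.** Let $a\ge2$, $n\ge 2$ and $A\ge2a+1$ be integers. The instance $I(a,n,A)$ has:

- a set $\Gamma$ of $n$ *light* objects of weight $a$ and $n$ *heavy* objects of weight $a+1$, for both agents;
- an object $z$ with $w(1,z)=A+\frac12$ and $w(2,z)=A+\frac12-a$.

Put $R=w(\Gamma)=n(2a+1)$ and $W=A+R$. For an integer $0\le k\le n-2$, define
$$\alpha_k=\frac{A+1+k(a+1)}{R-k(a+1)},\qquad \beta_k=\frac{A+ka}{R-(k+1)a},$$
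and the possibly empty interval
$$J_k=\Big[\frac{A+ka+k+1}{W},\ \frac{A+ka+aA/W}{W}\Big].$$
We call $k$ *admissible* if $\min(\mu,1-\mu)(n-k-1)\ge a+1$ for both $\mu=\alpha_k$ and $\mu=\beta_k$.

We have
$$\frac{\alpha_k}{1+\alpha_k}=\frac{A+ka+k+1}{W+1},\qquad \frac{\beta_k}{1+\beta_k}=\frac{A+ka}{W-a}\ge\frac{A+ka}{W}\Big(1+\frac aW\Big).$$
It follows that
$$b\in J_k\ \Longrightarrow\ \alpha_k\le\frac b{1-b}\le\beta_k.\tag{2}$$

**Proposition 5.** *If $k$ is admissible, then $J_k\subseteq F(I(a,n,A))$.*

*Proof.* Suppose that $Y$ is an equilibrium allocation for some $b\in J_k$. Admissibility gives $\alpha_k\ge1/n$ and $\beta_k<1$. By (2), $1/(n+1)\le b\le1/2$, so we may normalize the prices as in Proposition 1.

A *lower bundle* consists of $z$ and $k$ heavy objects. Its utility for agent 1 is $L=A+\frac12+k(a+1)$. An *upper bundle* consists of $z$ and $k+1$ light objects. Its utility for agent 2 is $H=A+\frac12+ka\le L$. We claim that at least one of the following holds:

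- (i) $Y$ is a lower bundle, or $u_1(Y)<L$;
- (ii) $Y$ is an upper bundle, or $u_2(Y)>H$.

If $Y$ contains $z$ and at most $k$ other objects, (i) holds. If it contains $z$ and at least $k+1$ others, (ii) holds. If $z\notin Y$, its weight is an integer, so it is either smaller than $L$ or larger than $L\ge H$. This proves the claim.

In case (i), some lower bundle $S$ has $p(S)\ge b$: either $S=Y$, or (P1) applies. Proposition 4, applied to $Q=\mathcal O\setminus S$, gives a bundle $T$ of weight $L+\frac12$ with $p(T)\le\alpha_k(1-b)\le b$. Since $u_1(T)>L\ge u_1(Y)$, this contradicts (P1).

In case (ii), some upper bundle $S$ has $p(S)\le b$: either $S=Y$, or (P2) applies. Proposition 4 gives a bundle $U\subseteq\mathcal O\setminus S$ of weight $H-\frac12$ with $p(U)\ge\beta_k(1-b)\ge b$. Since $u_2(U)<H\le u_2(Y)$, this contradicts (P2). ∎

*Proof of the lower bound of Theorem 3.* Let $r=b/(1-b)\in(0,1)$, and fix an integer $c$ with $c\min(r,1-r)\ge2$. Thus $c\ge4$. Take $\varepsilon$ small in terms of $b$, and then $a$ large. Set
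$$n=ca,\qquad A=\Big\lceil R\,\frac{b-\varepsilon}{1-b+\varepsilon}\Big\rceil,\qquad K=\Big\lfloor\frac{2\varepsilon W}{a}\Big\rfloor.$$
Then $(b-\varepsilon)W\le A<(b-\varepsilon)W+1$. As $a\to\infty$, we have $W/a^2\to2c/(1-b+\varepsilon)<4c$. So $K\to\infty$, and $K\le8c\varepsilon a$ for large $a$.

*The instance is $\delta$-fine.* The normalized values of the objects of $\Gamma$ tend to $0$. That of $z$ tends to $b-\varepsilon<1/2$ for both agents.

*Every $k<K$ is admissible.* We have $A/R=r+O(\varepsilon)$ and $Ka/R\le4\varepsilon$, with constants depending only on $b$. So $\alpha_k$ and $\beta_k$ are $r+O(\varepsilon)$. Also $n-k-1\ge c(1-8\varepsilon)a$. The product in the definition of admissibility is thus at least $(2-O(\varepsilon))a\ge a+1$.

*The intervals $J_0,\dots,J_{K-1}$ are disjoint and lie in $[b-\varepsilon,b+\varepsilon]$.* Since $A/W\le1/2$, the scaled interval $WJ_k$ lies in $(A+ka,\ A+ka+a/2]$. Moreover, $A\ge(b-\varepsilon)W$ and
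$$A+(K-1)a+\tfrac a2<(b-\varepsilon)W+1+2\varepsilon W-\tfrac a2\le(b+\varepsilon)W.$$

By Proposition 5,
$$|F(I)\cap[b-\varepsilon,b+\varepsilon]|\ \ge\ K\cdot\frac{aA/W-K}{W}\ \ge\ \frac{Ka}{W}\,(b-\varepsilon-8c\varepsilon).$$
Finally, $Ka/W\to2\varepsilon$. For large $a$, the failure probability is therefore at least $b-9c\varepsilon$. ∎

## 6. Small objects

In the previous section, $z$ accounts for almost all of the poorer agent's share. One might hope that failures become rare once no object is large, since equilibria always exist for divisible goods. This is not the case.

**Theorem 4.** *For every nonempty open interval $J\subseteq(0,1)$ there is a constant $\kappa>0$ with the following property. For every $\delta>0$, some instance $I$ has $v_i(o)\le\delta$ for all $i$ and $o$, and satisfies $|F(I)\cap J|\ge\kappa$.*

We will add many identical objects, called blocks, to a fixed instance of Definition 5. Their weight is chosen so that the gap in the subset sums is repeated once per block. It is also slightly below the weight of $\Gamma$, which prevents the original objects from being priced at almost zero.

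*Proof.* By symmetry, we may assume that $J\subseteq(0,1/2)$.

*The instance.* Choose $b_0\in J$ and an integer $a>4/b_0$. Let $A=\lfloor Rb_0/(1-b_0)\rfloor$. As $n\to\infty$, both $\alpha=\alpha_2$ and $\beta=\beta_2$ tend to $b_0/(1-b_0)$, both ends of $J_2$ tend to $b_0$, and $aA/W\to ab_0>4$. Fix $n$ so large that $k=2$ is admissible, $J_2$ has positive length and lies in $J$, and $R>6a+1$.

Fix a closed interval $\Theta$ of positive length in the interior of $J_2$. By (2), every $\theta\in\Theta$ satisfies
$$\gamma(\theta):=\theta-(1-\theta)\alpha>0\qquad\text{and}\qquad(1-\theta)\beta\ge\theta.$$
Let $c_0=\min_{\theta\in\Theta}\theta\gamma(\theta)/4$, so that $0<c_0<1$.

Form $I$ by adding to $I(a,n,A)$ a number $N$ of *blocks*, each of weight $M=R-3a-1$ for both agents. All normalized values of objects tend to $0$ as $N\to\infty$. We will show that, for large $N$ and every integer $q$ with $\theta=q/N\in\Theta$,
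$$[\theta-c_0/N,\ \theta]\subseteq F(I).\tag{3}$$
These intervals are disjoint, they lie in $J$ for large $N$, and there are at least $N|\Theta|-1$ of them. The theorem then follows with $\kappa=c_0|\Theta|/2$.

Suppose that $Y$ is an equilibrium allocation for a split $b$ in the interval (3). For large $N$, we may normalize the prices as in Proposition 1. Note that $1\le q\le N-q$.

*The two cases.* A *lower bundle* now consists of $z$, two heavy objects and $q$ blocks. An *upper bundle* consists of $z$, three light objects and $q$ blocks. Their utilities, for agents 1 and 2 respectively, are
$$L=A+\tfrac12+2a+2+qM\qquad\text{and}\qquad H=A+\tfrac12+2a+qM.$$

Again (i) or (ii) from the proof of Proposition 5 holds. If $z\notin Y$, this follows from integrality. If $z\in Y$, it is immediate unless
$$qM+2a+2\le w(Y\setminus\{z\})\le qM+3a.$$
In that case, let $q'$ be the number of blocks in $Y$, and let $\sigma=w(Y\cap\Gamma)$.

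- $q'>q$ is impossible, since $M>3a$.
- $q'=q-1$ would give $R-a<\sigma<R$, which no subset of $\Gamma$ satisfies.
- $q'\le q-2$ would give $\sigma\ge2R-4a>R$.

So $q'=q$ and $2a+2\le\sigma\le3a$. Hence $Y$ is a lower or an upper bundle.

Write $B$ for the total price of the blocks.

*Case (i).* Some lower bundle $Z\cup D$ costs at least $b$, where $D$ is its set of blocks. Put $\zeta=p(Z)$ and $P=p(\Gamma\setminus Z)$, so that $\zeta+P+B=1$. Put $d=\theta-b$ and $\gamma=\gamma(\theta)$.

Proposition 4 gives $T\subseteq\Gamma\setminus Z$ of weight $A+2a+3$ with $p(T)\le\alpha P$. By (P1), $T$ together with any $q$ blocks costs more than $b$.

First take the $q$ cheapest blocks outside $D$. Then
$$\alpha P+\frac{\theta}{1-\theta}\big(B-p(D)\big)>b.$$
Multiply this by $1-\theta$, and add $\theta$ times the inequality $\zeta+p(D)\ge b$. We obtain $\theta\zeta+(1-\theta)\alpha P+\theta B>b$, that is,
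$$\gamma P<d.\tag{4}$$

Next take the $q$ cheapest blocks overall. Then $\alpha P+\theta B>b$, and since $\alpha<1$,
$$\theta\zeta<d+P.\tag{5}$$

Finally, the bundle formed by $z$, all of $\Gamma$ and the $q-1$ cheapest blocks has utility $L+a-1>L$ for agent 1. Its price is at most $\zeta+P+\theta-1/N$. So (P1) gives
$$1/N<d+P+\zeta.\tag{6}$$

Combining (4), (5) and (6),
$$\frac1N<\frac{2(d+P)}{\theta}<\frac{4d}{\theta\gamma}\le\frac{d}{c_0}.$$
This contradicts $d\le c_0/N$.

*Case (ii).* Some upper bundle $Z\cup D$ costs at most $b$. Define $\zeta$ and $P$ as before. Proposition 4 gives $U\subseteq\Gamma\setminus Z$ of weight $A+2a$ with $p(U)\ge\beta P$. By (P2), $U$ together with the $q$ most expensive blocks outside $D$ costs less than $b$. The same combination as in Case (i) yields
$$b>\theta\zeta+(1-\theta)\beta P+\theta B\ge\theta(\zeta+P+B)=\theta.$$
This contradicts $b\le\theta$, and (3) is proved. ∎

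The lower bounds do not depend on ties. Example 1, Proposition 5 and Theorem 4 apply (P1) and (P2) only to strict comparisons between bundles, and these survive any sufficiently small change of the weights. The same intervals therefore fail on an open set of instances, including instances whose preferences are strict on shares.

## 7. Conclusion

For two agents with positive additive utilities, any unequal incomes admit an equilibrium if we may choose who receives which, and most splits admit one even if we may not. In fine instances, the worst-case risk left by a small perturbation of unequal incomes is asymptotically the poorer agent's share of the total income.

Several constants remain undetermined. When all the objects are small, Theorems 3 and 4 show that the worst-case proportion of failures in a fixed interval is positive and bounded away from one, but they do not give its value. Theorem 3 does not cover a perturbation centered at $1/2$, where Corollary 1 gives only an upper bound on the risk. The supremum of $|F(I)|$ lies between $1/120$ (Example 1) and $1/3$ (Theorem 2). It would also be interesting to know whether Theorem 1 extends beyond additive utilities.
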